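# Approximating the entropy of a circuit: every factor can be the threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a multiplicative approximation to the entropy can be improved by preprocessing the source. The distribution is given by a circuit of size $s$ on $m$ random bits, and the approximation algorithm may be applied to any other circuits built from it. Additive error is easily reduced in this way. We show that multiplicative error cannot be reduced by any relativizing method.

For every $\gamma\ge1$ we construct an oracle relative to which the entropy of every circuit of entropy at least 1 can be $(1+\epsilon)\gamma$-approximated in time $s^{O(1/\epsilon)}$, while a $\gamma$-approximation requires size $2^{\Omega(m/\gamma^2)}$. Up to the constant in the exponent, the latter is the cost of ignoring the circuit and using only samples. The factor $\gamma$ may grow with $m$, up to $o(\sqrt{m/\log m})$.

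Two consequences follow. No constant-factor approximation of the entropy is hard for non-interactive statistical zero knowledge under relativizing reductions, although additive approximation is complete for this class. Also, no relativizing construction reduces the leakage of a lossy function by a constant factor.

The main tool is an inequality for arbitrary samplers with few queries to a random function. Roughly, it says that multiplying the logarithm of the image size of the function by $\rho\geq 1$ multiplies the expected entropy of the sampler by a factor between 1 and $\rho$.

## 1 Introduction

Batu, Dasgupta, Kumar, and Rubinfeld [3] showed that the cost of estimating the Shannon entropy falls steadily as the permitted multiplicative error grows. For a distribution on $N$ points with entropy $\Omega(\gamma/\eta)$, they obtain a $\gamma$-approximation from $O(N^{(1+\eta)/\gamma^2}\log N)$ samples. Valiant [17] proved that the exponent $1/\gamma^2$ is optimal. When only samples are available, therefore, each factor $\gamma$ defines a different problem.

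Suppose instead that we are given a circuit $C$ that generates the distribution from $m$ random bits. This is the model of Goldreich and Vadhan [9], whose problem is described in [3] as an additive one. Here the size of the additive error hardly matters. The circuit consisting of $j$ independent copies of $C$ has entropy $jH(C)$, so applying an estimator to it divides a fixed error by $j$. Additive approximation is complete for the class NISZK of problems with non-interactive statistical zero-knowledge proofs [8]. By padding, approximation within a factor $1+m^{-c}$ is NISZK-hard for every $c>0$.

Independent copies do nothing to a multiplicative error, but there are many other things to try. One can hash the outputs of $C$, feed them back as inputs, or choose new circuits according to earlier estimates. Can such steps turn a 10-approximation into a 2-approximation? Can they turn a 1.01-approximation into an additive one?

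Sample lower bounds do not answer these questions. They show that each of the problems is hard in isolation, whereas we need to know whether one stays hard once another is solved.

### 1.1 Our results

We show that the answer is negative for all methods that relativize. Throughout, circuits are promised to have entropy at least 1. Some promise is needed, since telling zero entropy from positive entropy is NP-hard.

(1) EVERY FACTOR CAN BE THE THRESHOLD: Let $\gamma\ge 1$ be a constant, or a function of $m$ that is $o(\sqrt{m/\log m})$ and satisfies a mild monotonicity condition. We give an oracle relative to which $(1+\epsilon)\gamma$-approximation takes polynomial time for each $\epsilon>0$, while $\gamma$-approximation needs size $2^{\Omega(m/\gamma^2)}$ (Theorem 10). The algorithm is correct on all circuits, including those that call the algorithm itself or contain advice about the oracle. Hence the result excludes adaptive, randomized, and non-uniform reductions. The range of $\gamma$ ends where the sample bound of [3], with $N=2^m$, becomes polynomial.

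(2) STATISTICAL ZERO KNOWLEDGE: Taking $\gamma=1$ gives an oracle relative to which every constant factor above 1 is achievable in polynomial time, while additive approximation is exponentially hard (Corollary 14).

(3) LOSSY FUNCTIONS: Relative to our oracle, there are lossy functions on $m$ bits that leak $m/\gamma^2$ bits. There are none that leak $(1-\epsilon)m/\gamma^2$ bits (Corollary 15).

(4) A COMPARISON INEQUALITY: These results rest on an unconditional statement. Let a sampler make $t$ queries to a random function that factors through a set of size $K$, and let $\Phi(K)$ be its expected entropy. For $t^{10}\le K\le K'$, and under mild size conditions, Theorem 3 gives
$$\Phi(K)-o(1)\;\le\;\Phi(K')\;\le\;\frac{\log K'+4\log t}{\log K-4\log t}\,\Phi(K)+o(1).$$
The sampler that outputs the value of the function at a random point shows that the factor is optimal up to the $\log t$ terms.

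| Oracle for | Polynomial time | Hard | Lower bound |
|---|---|---|---|
| $\gamma=1$ | every constant factor above 1 | additive error $\sqrt m/3$ | $2^{\Omega(m)}$, Cor. 14 |
| constant $\gamma>1$ | every constant factor above $\gamma$ | factor $\gamma$ | $2^{\Omega(m/\gamma^2)}$, Thm. 10 |
| $\gamma=m^\beta$, $0<\beta<1/2$ | factor $(1+\epsilon)m^\beta$ | factor $m^\beta$ | $2^{\Omega(m^{1-2\beta})}$, Thm. 10 |

Table 1: Approximating the entropy of $m$-input circuits. Each row refers to its own oracle.

We do not rule out non-relativizing reductions. An unrelativized version of any row of the table would imply $\mathrm P\neq\mathrm{NP}$.

### 1.2 Related work

The closest earlier result is due to Pietrzak, Rosen, and Segev [15]. They consider a $t$-query circuit that is injective whenever its $n$-bit oracle function is injective. They show that it cannot increase relative lossiness, measured by image size, by more than $O(\log t)/n$, and that this is tight. The right-hand inequality in (4) is an analogue for the Shannon entropy of arbitrary samplers, with no injectivity requirement. We need this generality because our algorithm must handle every circuit. Corollary 15 extends their impossibility result to an oracle separation. Fischlin and Rohrbach [7] separate lossy functions from primitives derivable from a random oracle.

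Other black-box operations on entropy have also been studied. Lovett and Zhang [13] rule out efficient entropy reversal, and the left-hand inequality in (4) is in the same spirit. Chen, Göös, Vadhan, and Zhang [5] give a tight query bound for flattening. Bitansky, Degwekar, and Vaikuntanathan [4] use an oracle that solves a complete problem for statistical zero knowledge while preserving some cryptographic primitives. Our oracle has to solve one version of entropy approximation while leaving a very close version hard. For polynomial maps, Dvir, Gutfreund, Rothblum, and Vadhan [6] give both additive hardness results and algorithms with a multiplicative gap.

Several of our ingredients are borrowed. Small-range functions are as in Zhandry [18]. Defining an oracle by recursion on query length goes back to Baker, Gill, and Solovay [1]. Learning the likely queries of a circuit comes from Impagliazzo and Rudich [12] and Barak and Mahmoody [2]. The moment argument for non-uniform hardness follows Impagliazzo and Kabanets [11] and Impagliazzo [10].

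### 1.3 Organization

Section 2 fixes notation. Section 3 proves the comparison inequality. Section 4 constructs the oracle and proves the upper and lower bounds. Section 5 derives the two consequences.

## 2 Preliminaries

Logarithms have base 2. For a nonnegative vector $P$ of total mass at most 1, let $H(P)=\sum_yP(y)\log(1/P(y))$. For a function $C$ on $\{0,1\}^m$, let $H(C)$ be the entropy of its output on a uniform input.

An *oracle* maps strings to strings of polynomially bounded length. (Encoding it as a language changes all costs only polynomially.) The *size* of an oracle circuit is the length of its description. We use an encoding in which a circuit of size $s$ has at most $s$ inputs and makes at most $s$ queries, each of length less than $s$.

An algorithm *$\gamma$-approximates the entropy* if, given any circuit $C$ with $H(C)\ge1$, it returns a number in $[H(C)/\gamma,\gamma H(C)]$ with probability at least $3/4$. Relative to an oracle, both $C$ and the algorithm may query that oracle. A reduction *relativizes* if it is valid relative to every oracle.

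**Lemma 1** *Let $P$ be the output distribution of a function on $\{0,1\}^m$, and let $0\le P^*\le P$ have total mass $1-d$. Then*
$$H(P)-dm\le H(P^*)\le H(P)+d\log e.$$
*Consequently, two functions on $\{0,1\}^m$ that disagree on a fraction $d$ of the inputs have entropies within $d(m+2)$ of each other.*

*Proof.* Write $H(P^*)=\sum P^*\log(1/P)+\sum P^*\log(P/P^*)$. The nonzero entries of $P$ are at least $2^{-m}$, so the first sum lies in $[H(P)-dm,H(P)]$. The second lies in $[0,d\log e]$, because $\ln x\le x-1$. For the last claim, let $P^*$ count only the inputs on which the two functions agree. ■

Besides Chernoff bounds, we use Talagrand's convex distance inequality.

**Fact 2 ([16])** *Let $A$ be a subset of a finite product probability space, and let*
$$d_T(\omega,A)=\sup_{\alpha\ge0,\ \|\alpha\|_2\le1}\ \min_{\omega'\in A}\sum_{z:\ \omega_z\ne\omega'_z}\alpha_z .$$
*Then $\Pr[A]\cdot\Pr[d_T(\omega,A)\ge u]\le e^{-u^2/4}$ for all $u\ge 0$.*

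## 3 Samplers that query small-range functions

Let $X$ be the disjoint union of finite sets $X_i$, $i\in I$, and let $Z_i$, $i\in I$, be finite sets. Given a vector $\mathbf K=(K_i)$ of positive integers, choose independent uniformly random functions $h_i:X_i\to[K_i]$ and $g_i:[K_i]\to Z_i$. Let $f$ equal $g_i\circ h_i$ on $X_i$. We call this *model $\mathbf K$*. The sets $h_i^{-1}(j)$ are its *cells*, and $g_i(j)$ is the *label* of the cell. We also allow $K_i=\infty$, which means that $f$ is uniformly random on $X_i$.

A *sampler* $S$ reads coins $r\in\{0,1\}^m$, adaptively queries $f$ at distinct points, and produces an output. Its computation is unrestricted. It is *$t$-bounded* if $m$, the number of queries, $\log|I|$, and every $\log|X_i|$ are at most $t$. Define
$$\Phi_S(\mathbf K)=\mathrm E_f\big[H(S^f)\big],$$
where $f$ is drawn from model $\mathbf K$. The entropy is over the coins only, with $f$ fixed.

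**Theorem 3** *Let $S$ be a $t$-bounded sampler, with $t$ a sufficiently large integer. Suppose that $t^{10}\le K_i\le|X_i|$ and $K_i\le K_i'\le\infty$ for all $i$. Let $\rho\ge1$ satisfy*
$$\min\{\log K_i',\ \log|X_i|,\ m\}+4\log t\ \le\ \rho\,(\log K_i-4\log t)\qquad\text{for all } i.$$
*Then, with absolute implied constants,*
$$\Phi_S(\mathbf K)-O(1/t)\ \le\ \Phi_S(\mathbf K')\ \le\ \rho\,\Phi_S(\mathbf K)+O(1/t).$$

The entropy measures how unlikely a second run of $S$ is to repeat the output of a first run. Small $K$ helps the second run, because each of its queries falls into a given cell of the first run with probability $1/K$. We express the chance of a repetition as a polynomial in $1/K$ with nonnegative coefficients. Hölder's inequality then compares its values at $1/K$ and $1/K'$.

The difficulty is that the coefficients depend on the rest of $f$, whose law also changes with $K$. Section 3.1 shows that this change acts in the favorable direction. Section 3.2 introduces the polynomial, and Section 3.3 combines the two.

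We drop the subscript $S$ and put $\delta=t^{-4}$. We may take $\rho$ as small as its hypothesis allows, so that $\rho\le t$. We first dispose of very large $K_i'$.

**Lemma 4** *Replacing each $K_i'$ by $\min\{K_i',t^4|X_i|\}$ changes $\Phi(\mathbf K')$ by $O(t^{-2})$.*

*Proof.* Let $J$ be the set of indices affected. We compare each of the two models with the one that has $K'_i=\infty$ for all $i\in J$. For $i\in J$, generate $f$ on $X_i$ by choosing a uniformly random function and labeling each cell with the value of that function at its least point. A run that uses the uniformly random functions themselves is independent of these cells. It therefore queries a point of some $X_i$, $i\in J$, that is not alone in its cell with probability at most $t\delta$. Otherwise the two runs agree. Now apply Lemma 1. ■

From now on we may thus assume that $K_i\le K_i'\le2^{2t}$ and
$$\min\{\log K_i',\ m+4\log t\}\le\rho\log(\delta K_i).\tag{1}$$

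### 3.1 Replacing small cells by large ones

A *table* on a set $W\subseteq X$ is a collection of disjoint, possibly empty, cells. Each cell is contained in some $W\cap X_i$ and has a label in $Z_i$. Some points may lie in no cell. A table *realizes* a partial function $\tau$ if the points of the domain of $\tau$ lie in pairwise distinct cells, and the cell of each such point $x$ has label $\tau(x)$.

For integers $n_i$ and reals $L_i\ge n_i$, let $T(\mathbf n,\mathbf L)$ be the following random table. It has $n_i$ cells of index $i$, with independent uniform labels. Independently, each point of $W\cap X_i$ is placed in any given one of these cells with probability $1/L_i$, and in none with probability $1-n_i/L_i$.

A *concave statistic* is a function of a table $B$ of the form
$$F(B)=\sum_y\Psi\Big(\sum_\tau w_{y,\tau}\,\mathbf 1[B\text{ realizes }\tau]\Big).$$
Here the sums are finite, $w_{y,\tau}\ge0$, and $\Psi$ is concave and nondecreasing on an interval containing all values of the inner sums.

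**Lemma 5** *Let $F$ be a concave statistic with values in an interval of length $2t$. Suppose that for all $i$,*
$$t^{10}/2\le L_i\le L_i'\le2^{2t},\qquad (1-\delta)L_i'\le n_i'\le L'_i,\qquad n_i\le(1-4\delta)L_i.$$
*Then $\mathrm E\,F(T(\mathbf n',\mathbf L'))\ge \mathrm E\,F(T(\mathbf n,\mathbf L))-2^{-t}$.*

*Proof.* Write $V(\mathbf n,\mathbf L)=\mathrm E\,F(T(\mathbf n,\mathbf L))$. Deleting a cell cannot increase $F$, so $V$ is nondecreasing in $\mathbf n$. It therefore suffices to treat $n_i'=\lceil(1-3\delta)L_i'\rceil$. Then $\alpha_i=n_i'/L_i'$ lies in $[1-3\delta,1-2\delta]$.

Fix a table and probabilities $p_i$. Consider two ways of thinning the table:

- (a) keep each point of index $i$ independently with probability $p_i$;
- (b) keep each whole cell of index $i$ independently with probability $p_i$.

We claim that $\mathrm E F$ is at least as large under (a) as under (b). Switch from (a) to (b) one cell at a time, conditioning on what happens in all other cells. A realized $\tau$ has at most one point in the current cell. So each inner sum has the form $c+\sum_xc_x\xi_x$, where $c_x\ge0$ and $\xi_x$ indicates that the point $x$ of this cell is kept. Under both rules the sum lies in $[c,c+\sum_x c_x]$ and has the same mean. Under (b) it takes only the endpoint values. The claim follows from the concavity of $\Psi$.

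We apply the claim in $N=t^6$ small steps. Let $p_i=(L_i/L_i')^{1/N}$, so that $p_i\ge2^{-2t/N}\ge1-\delta$. Put $L_i^{(j)}=p_i^jL_i'$. Start with $\mathbf n^{(0)}=\mathbf n'$, and draw $n_i^{(j+1)}$ from $\mathrm{Bin}(n_i^{(j)},p_i)$, independently for each $i$. If $\mathbf n^{(j)}\le\mathbf L^{(j+1)}$, the table $T(\mathbf n^{(j)},\mathbf L^{(j+1)})$ is defined. Thinning it by (a) gives $T(\mathbf n^{(j)},\mathbf L^{(j)})$, and thinning it by (b) gives $T(\mathbf n^{(j+1)},\mathbf L^{(j+1)})$. Hence
$$V(\mathbf n^{(j)},\mathbf L^{(j)})\ \ge\ \mathrm E\big[V(\mathbf n^{(j+1)},\mathbf L^{(j+1)})\ \big|\ \mathbf n^{(j)}\big].\tag{2}$$

Call step $j$ *good* if $|n_i^{(j)}-\alpha_iL_i^{(j)}|\le\delta L_i^{(j)}$ for all $i$. At a good step $j<N$ we have $n_i^{(j)}\le(1-\delta)L_i^{(j)}\le L_i^{(j+1)}$, so (2) applies. If step $N$ is good, then $n_i^{(N)}\ge(1-4\delta)L_i\ge n_i$.

The variable $n_i^{(j)}$ is binomial with mean $\alpha_iL_i^{(j)}$, and $\delta^2L_i^{(j)}\ge t^2/2$. By Chernoff bounds, some step is not good with probability at most $\eta=2^t(N+1)\cdot2e^{-t^2/6}$. Stop at the first such step, or at step $N$ if there is none. Iterating (2) up to this time gives $V(\mathbf n',\mathbf L')\ge V(\mathbf n,\mathbf L)-2t\eta$. Finally, $2t\eta\le2^{-t}$. ■

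A *path* $\pi=(r,\tau)$ consists of coins $r$ and the partial function $\tau$ of queries and answers in a possible run of $S$ on $r$. Write $y(\pi)$ for its output, $Q$ for the domain of $\tau$, and $q_i=|Q\cap X_i|$. For a uniformly random $f$ and random coins, the path $\pi$ has probability $\nu(\pi)=2^{-m}\prod_i|Z_i|^{-q_i}$.

A run is *simple* if its queries lie in distinct cells. In model $\mathbf K$, put
$$n_i=\lfloor(1-4\delta)K_i\rfloor,$$
and call the first $n_i$ cells of index $i$ *active*. A run in model $\mathbf K$ is *clean* if it is simple and meets only active cells. Assigning cells to the points of $Q$ one by one shows that
$$\Pr_{\mathbf K'}[\text{path }\pi,\text{ simple}]\quad\text{and}\quad\Pr_{\mathbf K}[\text{path }\pi,\text{ clean}]\quad\text{both lie in }\big[(1-5t^{-3})\nu(\pi),\ \nu(\pi)\big].\tag{3}$$

We can already prove the first inequality of the theorem.

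**Lemma 6** $\Phi(\mathbf K')\ge\Phi(\mathbf K)-O(t^{-2})$.

*Proof.* For a table $B$ on $X$, let $P_B(y)$ be $2^{-m}$ times the number of paths $(r,\tau)$ with output $y$ for which $B$ realizes $\tau$. For each $r$ at most one path is realized. Thus $F(B)=\sum_yP_B(y)\log(e/P_B(y))$ is a concave statistic with values in $[0,m+2]$.

Suppose that $B$ consists of some of the cells of $f$, and that $P_B$ has mass $1-d$. Then Lemma 1 gives
$$H(S^f)+\log e-d(m+2)\le F(B)\le H(S^f)+\log e.$$
The cells of model $\mathbf K'$ form the table $T(\mathbf K',\mathbf K')$. The active cells of model $\mathbf K$ form $T(\mathbf n,\mathbf K)$, and for them $\mathrm E[d]\le5t^{-3}$ by (3). Apply Lemma 5 to these two tables. ■

### 3.2 The replay polynomial

Fix a path $\pi=(r,\tau)$ and a table $B$ on $X\setminus Q$. A *replay* is a run of $S$, on any coins, together with a choice of a *source* for the answer to each query. For a query $x\in X_i$, the options are as follows.

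- If $x\in Q$, the source is $x$ itself, the answer is $\tau(x)$, and the weight is 1.
- If $x\notin Q$ lies in a cell of $B$, the source may be that cell. The answer is its label, and the weight is 1.
- If $x\notin Q$, the source may be any $u\in Q\cap X_i$. The answer is $\tau(u)$, and the weight is $\theta_i$. We say that $x$ *borrows* from $u$.

The weight of a replay is $2^{-m}$ times the product of these weights. A replay is *valid* if its sources are distinct and its output is $y(\pi)$. Let $G_{\pi,B}(\boldsymbol\theta)$ be the total weight of the valid replays. It is a polynomial in $\boldsymbol\theta=(\theta_i)$ with nonnegative coefficients.

The path $\pi$ is itself a valid replay. If all $\theta_i\le\delta$, the options at each query have total weight at most $1+t\delta$. Hence
$$2^{-m}\le G_{\pi,B}(\boldsymbol\theta)\le(1+t\delta)^t\le e^{1/t^2}\qquad\text{for }\boldsymbol\theta\in[0,\delta]^I.\tag{4}$$

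Once the coins, answers, and borrowings of a replay are specified, the only condition on $B$ is that it realize the answers to the non-borrowing queries outside $Q$. So $B\mapsto\log G_{\pi,B}(\boldsymbol\theta)$ is a concave statistic.

Define
$$\theta_i'=\delta/K_i',\qquad\theta_i=1/K_i.$$
In the expectations below, $\pi$ is drawn from $\nu$. Given $\pi$, the tables $B'$ and $B$ on $X\setminus Q$ have the laws
$$B'\sim T(\mathbf K'-\mathbf q,\ \mathbf K'),\qquad B\sim T(\mathbf n-\mathbf q,\ \mathbf K-\mathbf q).$$

**Lemma 7** $\Phi(\mathbf K')\le\mathrm E[-\log G_{\pi,B'}(\boldsymbol\theta')]+O(t^{-2})$.

*Proof.* Fix $h,g$ in model $\mathbf K'$, and let $P$ be the output distribution of $S^f$. Consider *noisy runs*, in which a query $x\in X_i$ is answered either by $f(x)$ with weight 1, or by $g_i(j)$ for a chosen $j\in[K_i']$ with weight $\theta_i'$. The coins carry weight $2^{-m}$. Let $\tilde P(y)$ be the total weight of the noisy runs with output $y$. Then $\tilde P\ge P$ and $\sum_y\tilde P(y)\le(1+\delta)^t$. By the nonnegativity of relative entropy,
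$$H(P)\le\mathrm E_{y\sim P}[-\log\tilde P(y)]+t\log(1+\delta).$$

Average over $h,g$, and generate $y$ by an ordinary run. The runs that are not simple contribute at most $5t^{-3}m$, since $\tilde P(y)\ge2^{-m}$.

Now condition on a simple run with path $\pi$ and on the values of $h$ on $Q$. The cells that do not meet $Q$ form a table with the law of $B'$. Each valid replay for this table gives a noisy run of the same weight and output, in which borrowing from $u$ becomes the choice $j=h_i(u)$. This map is injective, because the points of $Q$ lie in distinct cells. Thus $\tilde P(y(\pi))\ge G_{\pi,B'}(\boldsymbol\theta')$.

By (3) and (4), replacing the probabilities of the paths by $\nu$ costs $O(t^{-2})$. ■

**Lemma 8** $\mathrm E[-\log G_{\pi,B}(\boldsymbol\theta)]\le\Phi(\mathbf K)+O(t^{-2})$.

*Proof.* For fixed $h,g$ in model $\mathbf K$, let $P^*(y)$ be the probability that the run is clean and outputs $y$. Let $Y$ denote the output of the run. By Lemma 1 and (3),
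$$\mathrm E\big[\mathbf 1_{\rm clean}\cdot(-\log P^*(Y))\big]=\mathrm E\,H(P^*)\le\Phi(\mathbf K)+O(t^{-3}).\tag{5}$$

Condition on a clean run with path $\pi$ and on the values of $h$ on $Q$. Generate the rest of $h,g$ in two stages.

1. Put each $x\in X_i\setminus Q$ into a uniformly random one of the $K_i-q_i$ cells that do not meet $Q$. Label these cells at random.
2. Independently for each such $x$, move it to the cell of $u$ with probability $1/K_i$ for each $u\in Q\cap X_i$. Otherwise leave it in place.

This produces the correct conditional law. After the first stage, the active cells that do not meet $Q$ form a table with the law of $B$.

After the second stage, every clean run with output $y(\pi)$ determines a valid replay for this table, in which a query that was moved to the cell of $u$ borrows from $u$. A given valid replay can arise only if all its borrowing queries made the prescribed moves. These queries are distinct, so this event has probability equal to the product of their weights $\theta_i$. Hence
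$$\mathrm E\big[P^*(y(\pi))\ \big|\ \text{first stage}\big]\le G_{\pi,B}(\boldsymbol\theta).$$
By Jensen's inequality, the conditional expectation of $-\log P^*(y(\pi))$ is at least $-\log G_{\pi,B}(\boldsymbol\theta)$. Insert this in (5), and use (3) and (4) to pass to $\nu$. ■

**Lemma 9** *For every path $\pi$ and every table $B$ on $X\setminus Q$,*
$$-\log G_{\pi,B}(\boldsymbol\theta')\le-\rho\log G_{\pi,B}(\boldsymbol\theta)+O(\rho t^{-2}).$$

*Proof.* Write $G=G_{\pi,B}$ and $\boldsymbol\delta=(\delta,\dots,\delta)$. Let $\theta_i''=\max\{\theta_i',\ \delta^22^{-m}\}$. A monomial whose values at $\boldsymbol\theta'$ and $\boldsymbol\theta''$ differ contains a variable with $\theta''_i=\delta^22^{-m}$. Its value at $\boldsymbol\theta''$ is then at most $\delta2^{-m}$ times its value at $\boldsymbol\delta$. By (4),
$$G(\boldsymbol\theta'')\le G(\boldsymbol\theta')+\delta2^{-m}G(\boldsymbol\delta)\le(1+2\delta)\,G(\boldsymbol\theta').$$

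Condition (1) says that $\log(\delta/\theta_i'')\le\rho\log(\delta/\theta_i)$, that is, $\theta_i\le\delta^{1-1/\rho}(\theta_i'')^{1/\rho}$. Since $G$ has nonnegative coefficients, Hölder's inequality gives
$$G(\boldsymbol\theta)\le G(\boldsymbol\delta)^{1-1/\rho}\,G(\boldsymbol\theta'')^{1/\rho}.$$
Therefore $G(\boldsymbol\theta)^\rho\le e^{\rho/t^2}(1+2\delta)\,G(\boldsymbol\theta')$, and we take logarithms. ■

### 3.3 Putting it together

*Proof.* (of Theorem 3) The first inequality is Lemma 6. For the second, fix $\pi$. The tables $B'$ and $B$ satisfy the hypotheses of Lemma 5, because
$$t^{10}/2\le K_i-q_i\le K_i'\le2^{2t},\qquad K_i'-q_i\ge(1-\delta)K_i',\qquad n_i-q_i\le(1-4\delta)(K_i-q_i).$$
By (4), the concave statistic $\log G_{\pi,\cdot}(\boldsymbol\theta')$ has values in $[-m,1]$. Applying Lemmas 7, 5, 9, and 8 in this order gives
$$\begin{aligned}
\Phi(\mathbf K')&\le\mathrm E[-\log G_{\pi,B'}(\boldsymbol\theta')]+O(t^{-2})\\
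&\le\mathrm E[-\log G_{\pi,B}(\boldsymbol\theta')]+O(t^{-2})\\
&\le\rho\,\mathrm E[-\log G_{\pi,B}(\boldsymbol\theta)]+O(\rho t^{-2})\\
&\le\rho\,\Phi(\mathbf K)+O(\rho t^{-2}).
\end{aligned}$$
Since $\rho\le t$, the theorem follows. ■

## 4 The circuit model

Call a function $\gamma:\mathbb N\to[1,\infty)$ *admissible* if both $\gamma(m)$ and
$$\kappa(m)=m/\gamma(m)^2$$
are nondecreasing and $\kappa(m)/\log m\to\infty$. All constants $\gamma\ge1$ are admissible, as are the powers $m^\beta$ with $0<\beta<1/2$.

**Theorem 10** *For every admissible $\gamma$ there is an oracle relative to which the following hold.*

1. *For every $0<\epsilon\le1$, a randomized algorithm $(1+\epsilon)\gamma(m)$-approximates the entropy of $m$-input circuits of size $s$ in time $s^{O(1/\epsilon)}$.*
2. *For all large $m$, every circuit, deterministic or randomized, that $\gamma(m)$-approximates the entropy of $m$-input circuits of a certain size $m^{O(1)}$ has size $2^{\Omega(m/\gamma(m)^2)}$.*

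The oracle contains a family of functions, each either injective or of small range. It also contains a helper that computes the expected entropy of a circuit under the pretense that all the functions have small range. By Theorem 3, this pretense costs a factor of about $\gamma^2$, and only in one direction. The helper is independent of the actual functions, so it cannot be used to tell the two kinds apart.

### 4.1 The oracle

Let $k(n)=\max\{0,\lfloor\kappa(n)-\sqrt{\kappa(n)}\rfloor\}$. At each *level* $n\geq 1$ we choose the following *coordinates* independently and uniformly, for all $a,w,x\in\{0,1\}^n$ and $j\in\{0,1\}^{k(n)}$:
$$b_a\in\{0,1\},\qquad\lambda(w)\in\{0,1\}^n,\qquad h_a(x)\in\{0,1\}^{5n},\qquad g_a(j)\in\{0,1\}^{5n}.$$
Let $\omega$ denote the collection of all coordinates. We call $a$ a *key*, $b_a$ its *mode*, and $w$ a *seed*. Define
$$f_a(x)=\begin{cases}h_a(x)&\text{if }b_a=0,\\ g_a(\text{the first }k(n)\text{ bits of }h_a(x))&\text{if }b_a=1.\end{cases}$$

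The oracle answers three kinds of queries.

- $\mathrm{Key}(w)$ returns $\lambda(w)$ and $b_{\lambda(w)}$. These queries are needed only for Corollary 15.
- $\mathrm{Eval}(a,x,1^\ell)$ returns $f_a(x)$. If $\ell\ge2^{k(|a|)}$, it also returns $b_a$ and $h_a(x)$.
- $\mathrm{Help}(C,\sigma,1^\ell)$ is defined next.

A Key or Eval query *reads* the at most three coordinates used to compute its answer.

In a Help query, $C$ is a circuit of size $s\le\ell$ with $m$ inputs. The list $\sigma$ consists of Key queries and of Eval queries with padding $\ell$, together with answers that are consistent with some $\omega$. Malformed Help queries return 0.

Call level $n$ *open* if $2^{k(n)}\le\ell$, and *closed* otherwise. The list $\sigma$ specifies all coordinates read by its Key queries and by its open-level Eval queries. Call these coordinates *visible*. Let $\omega^0$ have the specified values on the visible coordinates, and fresh uniform values elsewhere.

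Given $\omega^0$, define a sampler $S$ that simulates $C$ as follows.

- Key queries and open-level Eval queries are answered according to $\omega^0$.
- A closed-level Eval query at a pair $(a,x)$ that occurs in $\sigma$ receives the value recorded there.
- Other closed-level Eval queries are *forwarded* to the function $f$ of the sampler, without repetition.
- Help queries are answered recursively.

In the notation of Section 3, $I$ is the set of closed-level keys of length less than $s$. For such a key $a$, of length $n$, we take $X_a=\{a\}\times\{0,1\}^n$, $Z_a=\{0,1\}^{5n}$, and $K_a=2^{k(n)}$. A closed-level Eval query of $C$ has padding less than $s\le\ell<2^{k(n)}$, so the function value is its entire answer. The sampler $S$ is $s$-bounded. Put
$$\mu=\mathrm E_{\omega^0}\big[\Phi_S(\mathbf K)\big].$$
The Help query returns $\gamma(m)\mu$, rounded up to a multiple of $1/s$.

The Help queries made by $C$ are shorter than the description of $C$. So Help is well defined by induction on query length. It does not depend on $\omega$.

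### 4.2 Upper bound

**Algorithm CircuitEntropy**$(C,\epsilon)$

1. Let $s$ be the size of $C$, let $c=\lceil25/\epsilon\rceil$, and let $\ell=s^c$.
2. Run $C$ on $s^9$ independent uniform inputs.
3. Repeat every Eval query of these runs with padding $\ell$. Let $\sigma$ list the repeated queries and the Key queries of the runs, with their answers.
4. Output $\mathrm{Help}(C,\sigma,1^\ell)$.

The running time is $s^{O(1/\epsilon)}$.

Fix $\epsilon$ and $C$, with $s$ large in terms of $\epsilon$. Write $H(\omega)$ for the entropy of $C$ under $\omega$. It depends on finitely many coordinates. Let $\Sigma$ consist of the inputs chosen in Step 2 and all coordinates read in that step, with their values. Then $\Sigma$ determines $\sigma$. Conditioned on $\Sigma$, the unread coordinates are independent and uniform. Put $\bar H=\mathrm E[H(\omega)\mid\Sigma]$.

We first show that $H(\omega)$ is close to $\bar H$, with a failure probability small enough for a union bound over all circuits.

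**Lemma 11** *With probability at least $1-2^{-3s}$ over $\omega$ and the coins of the algorithm, $|H(\omega)-\bar H|\le3/s$.*

*Proof.* Let $\beta_z(\omega)$ be the fraction of inputs on which $C$ reads coordinate $z$. Then $\sum_z\beta_z\le3s$. Call $\omega$ *light* if $\beta_z(\omega)\le s^{-7}$ for every $z$ not in $\Sigma$. For fixed $\omega$, at most $3s^8$ coordinates have $\beta_z>s^{-7}$, and Step 2 misses each with probability at most $e^{-s^2}$. So $\omega$ fails to be light with probability at most $3s^8e^{-s^2}$.

Condition on $\Sigma$, and let $A=\{\omega':H(\omega')\le\bar H+1/s\}$. Since $0\le H\le s$, Markov's inequality gives $\Pr[A]\ge1/(s^2+1)$.

Suppose that $\omega$ is light and $H(\omega)>\bar H+3/s$, and take any $\omega'\in A$. By Lemma 1, the outputs of $C$ under $\omega$ and $\omega'$ differ on at least a fraction $s^{-2}$ of the inputs. On each such input, the run under $\omega$ reads a coordinate where $\omega$ and $\omega'$ differ. Hence
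$$\sum_{z:\ \omega_z\ne\omega_z'}\beta_z(\omega)\ge s^{-2},\qquad\text{while}\qquad\sum_{z\notin\Sigma}\beta_z(\omega)^2\le3s^{-6}.$$
It follows that $d_T(\omega,A)\ge s/\sqrt3$. By Fact 2, this event has probability at most $(s^2+1)e^{-s^2/12}$.

The same argument applied to $s-H$ bounds the lower tail. The three failure probabilities sum to less than $2^{-3s}$. ■

**Lemma 12** *For every value of $\Sigma$,*
$$\mu-O(1/s)\ \le\ \bar H\ \le\ (1+\epsilon/2)\,\gamma(m)^2\mu+O(1/s).$$

*Proof.* Call a coordinate *hidden* if it is in $\Sigma$ but is not visible. Hidden coordinates belong to closed levels and have the form $b_a$, $h_a(x)$, or $g_a(j)$. There are at most $s^{10}$ of each form. Obtain $\omega^1$ from $\omega^0$ by giving the hidden coordinates their values in $\Sigma$. Then $\omega^1$ has the law of $\omega$ given $\Sigma$, so $\bar H=\mathrm E\,H(\omega^1)$.

Define $f^*$ on the closed levels by the formula for $f_a$, taking the modes from $\omega^1$ and the functions $h_a,g_a$ from $\omega^0$. On any input, the run of $S^{f^*}$ agrees with the run of $C$ under $\omega^1$ unless it reads a hidden coordinate from $\omega^0$. It never reads a hidden $h_a(x)$, because pairs in $\sigma$ are not forwarded. Two possibilities remain.

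- A query $\mathrm{Key}(w)$ returns a key whose mode is hidden. Then $w$ does not occur in $\sigma$, so $\lambda(w)$ is fresh and uniform when first read.
- A forwarded query $(a,x)$ reaches a hidden $g_a(j)$. Here $j$ is a prefix of the fresh uniform value $h_a(x)$.

At a closed level, $2^n\ge2^{k(n)}>s^c$. So the runs differ with probability at most $s\cdot s^{10}/s^c$. By Lemma 1,
$$|\bar H-\mathrm E\,H(S^{f^*})|\le1/s.\tag{6}$$

Now condition on all coordinates of $\omega^0$ except the closed-level $h_a$ and $g_a$. This fixes $S$ and all the modes. The function $f^*$ is then drawn from a model $\mathbf K'$ with $K_a'\in\{K_a,\infty\}$ for each $a$.

We check the hypotheses of Theorem 3 with $t=s$. At a closed level $n$ we have $s^{10}\le2^{k(n)}\le2^n$. Since $k(n)>c\log s$ and $s$ is large, $\kappa(n)\le(1+1/c)k(n)$. Also
$$\min\{n,m\}\le\gamma(m)^2\kappa(n).$$
For $n\le m$ this follows from the monotonicity of $\gamma$, and for $n>m$ from that of $\kappa$. Therefore
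$$\frac{\min\{n,m\}+4\log s}{k(n)-4\log s}\le\gamma(m)^2\,\frac{1+5/c}{1-4/c}\le(1+\epsilon/2)\,\gamma(m)^2.$$
Apply Theorem 3 with $\rho=(1+\epsilon/2)\gamma(m)^2$, average over the conditioning, and use (6). ■

*Proof.* (of Theorem 10, part 1) Suppose that the event of Lemma 11 occurs and that $H=H(\omega)\ge1$. By Lemma 12,
$$\frac{(1-O(1/s))\,H}{(1+\epsilon/2)\,\gamma(m)}\ \le\ \gamma(m)\mu\ \le\ (1+O(1/s))\,\gamma(m)H.$$
For large $s$, the rounded output is therefore a $(1+\epsilon)\gamma(m)$-approximation.

Call $C$ *exceptional* for $\omega$ if the event of Lemma 11 fails with probability more than $1/4$ over the coins. By Markov's inequality, a given large circuit of size $s$ is exceptional with probability at most $4\cdot2^{-3s}$. There are at most $2^s$ circuits of size $s$. By the Borel–Cantelli lemma, almost every $\omega$ has only finitely many exceptional circuits. The algorithm avoids these by padding its input to a sufficiently large constant size.

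Intersecting over $\epsilon=1,1/2,1/3,\dots$ shows that part 1 holds for almost every $\omega$. ■

### 4.3 Lower bound

**Lemma 13** *For almost every $\omega$ and all large $n$, the following holds with $q=2^{k(n)/5}$. Every deterministic oracle circuit $D$ of size at most $q$ satisfies*
$$\Pr_{w\in\{0,1\}^n}\big[D(\lambda(w))=b_{\lambda(w)}\big]\le\tfrac12+O(1/q).$$

*Proof.* Fix $D$, and let $v(\omega)$ be its success probability. Let $R=\lceil q^3\rceil$. Then $\mathrm E[v^R]$ is the probability that $D$ wins $R$ rounds played with independent seeds and the same $\omega$.

Consider one round. Condition on the earlier seeds and on all coordinates read in earlier rounds, including the challenge keys and their modes. Call a seed $w'$ *used* if $\lambda(w')$ has been read. Call a key $a'$ *used* if $b_{a'}$ or a value of $h_{a'}$ or $g_{a'}$ has been read. At most $R(q+1)$ seeds and $R(q+1)$ keys are used, and $2^n\ge q^5$. So, except with probability $O(1/q)$, the new seed $w$ and its key $a=\lambda(w)$ are both unused. Given this, they are independent and uniform among the unused seeds and keys.

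Run $D(a)$ with a modified oracle, in which $\lambda(w)$ and $b_a$ are resampled and $f_a$ is a fresh uniformly random function. The view of $D$ is then independent of $w$ and of the true $b_a$, so it wins with probability $1/2$.

The circuit $D$ is too small to supply padding $2^{k(n)}$, and Help does not depend on $\omega$. So the true and modified runs can be coupled to agree unless one of the following occurs.

- $D$ asks $\mathrm{Key}(w)$. This has probability $O(q/2^n)$.
- Another Key query returns $a$. This has probability at most $q/2^n$.
- Two points at which $D$ evaluates $f_a$ have $h_a$-values with the same $k(n)$-bit prefix. This has probability at most $q^2/2^{k(n)}$.

Each round is thus won with conditional probability at most $p=1/2+O(1/q)$, and $\mathrm E[v^R]\le p^R$. By Markov's inequality,
$$\Pr_\omega\big[v>(1+1/q)p\big]\le(1+1/q)^{-R}\le2^{-q^2}.$$
There are at most $2^{q+1}$ circuits $D$, and $q\ge n$ for large $n$. The Borel–Cantelli lemma completes the proof. ■

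*Proof.* (of Theorem 10, part 2) The probability that some $h_a$ at level $m$ is not injective is at most $2^m\cdot2^{2m}\cdot2^{-5m}$. So, almost surely, all $h_a$ at all large levels are injective.

For a key $a$ of length $m$, let $C_a(x)=(x_1,f_a(x))$, where $x_1$ is the first bit of $x$. This circuit has $m$ inputs and size $m^{O(1)}$. For large $m$,
$$H(C_a)=m\quad\text{if }b_a=0,\qquad\quad 1\le H(C_a)\le k(m)+1\quad\text{if }b_a=1.\tag{7}$$
Moreover,
$$\frac m{\gamma(m)}-\gamma(m)\big(k(m)+1\big)\ge\gamma(m)\big(\sqrt{\kappa(m)}-1\big)\ge2.$$
So comparing a $\gamma(m)$-approximation of $H(C_a)$ with a fixed integer determines $b_a$.

If the approximating circuit is randomized, take the majority of $O(m)$ repetitions and fix coins that work for all $2^m$ keys. We obtain a deterministic circuit that computes $b_a$ from $a$, of size polynomial in $m$ and in the original size. By Lemma 13, its size exceeds $2^{k(m)/5}$. Since $k(m)\sim\kappa(m)$ and $\kappa(m)/\log m\to\infty$, the original size is $2^{\Omega(\kappa(m))}$.

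Both parts of the theorem hold for almost every $\omega$, and we fix one such $\omega$. ■

## 5 Zero knowledge and lossy functions

In the problem Entropy Approximation, one is given a circuit $C$ and a number $h$, and must decide whether $H(C)\ge h+1$ or $H(C)\le h-1$. It is NISZK-complete [8]. The proof of membership in NISZK uses $C$ as a black box, so it holds relative to every oracle.

**Corollary 14** *There is an oracle relative to which the entropy can be $(1+\epsilon)$-approximated in randomized polynomial time for every constant $\epsilon>0$, while Entropy Approximation for $m$-input circuits of size $m^{O(1)}$ requires size $2^{\Omega(m)}$. The same lower bound holds for estimating the entropy within additive error $\sqrt m/3$. In particular, for no constant $\gamma>1$ is $\gamma$-approximation NISZK-hard under relativizing polynomial-time reductions.*

*Proof.* Use the oracle for $\gamma=1$. By (7), $H(C_a)$ is either $m$ or at most $m-\sqrt m+1$, according to the mode of $a$. Solving either additive problem therefore determines the mode, and Lemma 13 applies as before. A relativizing reduction, composed with the algorithm of Section 4.2, would contradict this lower bound. ■

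A family of *lossy functions* (Peikert and Waters [14], here without trapdoors) has two polynomial-time key generators and a polynomial-time evaluator on $m$-bit inputs. Except with negligible probability, a key from the first generator defines an injective function, and a key from the second defines a function with at most $2^{L(m)}$ values. We call $L$ the *leakage*. The two key distributions must be indistinguishable by polynomial-size circuits.

**Corollary 15** *Let $\gamma$ be admissible and $\kappa(m)=m/\gamma(m)^2$. Relative to the oracle of Theorem 10, there are lossy functions with leakage $\kappa(m)$, and their keys are indistinguishable even by circuits of size $2^{\Omega(\kappa(m))}$. For no constant $0<\epsilon<1$ are there lossy functions with leakage $(1-\epsilon)\kappa(m)$.*

*Proof.* For existence, use the functions $f_a$. Applied to constant circuits, Lemma 13 shows that a random Key query returns each mode with probability $1/2\pm O(1/q)$. So $m$ such queries yield a key of the desired mode, except with probability $2^{-\Omega(m)}$. The same lemma bounds the advantage in distinguishing the two key distributions by $O(1/q)+2^{-\Omega(m)}$.

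Conversely, suppose that a family with evaluator $E$ has leakage $(1-\epsilon)\kappa(m)$. Given a key $a$, form the circuit $x\mapsto(x_1,E(a,x))$. Its entropy is $m$ for an injective key, and lies in $[1,(1-\epsilon)\kappa(m)+1]$ for a lossy key. For large $m$, the ratio between the two cases exceeds $(1+\epsilon/5)^2\gamma(m)^2$. Part 1 of Theorem 10, applied with $\epsilon/5$, therefore gives a polynomial-size distinguisher with constant advantage. ■
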